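# The price of unknown uncertainty bounds in approximation-free control with performance and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation-free controllers can enforce performance and input constraints (PIC) without a model, but they are tuned from known bounds on the uncertainty. This paper asks how much extra input amplitude is needed when those bounds are unknown. We consider strict-feedback systems of order $n$ under full-state feedback, started at zero error state, with bounded additive uncertainty and time-varying control coefficients in $[1/\Lambda,\Lambda]$. One causal controller must handle every set of bounds for which the PIC are feasible. Up to constants depending on $n$, the required factor of extra input is bounded for $n=2$ and lies between $(\log\Lambda)^{3/2}$ and $(\log\Lambda)^2$ for $n=3$. For $n\ge4$ it is at least $\Lambda^{e_n}$, where $e_n\ge1/2$ and $e_n\sim n^2/54$. We find the exact exponent of the loss when nominal coefficients are known and a disturbance with known bound enters one known equation. The upper bounds come from a supervised approximation-free controller. Its feasibility condition is also necessary, up to a polylogarithmic factor, for every finite list of bounds with overlapping coefficient intervals. For smooth time-invariant drifts of linear growth, the loss is at least a power of the growth constant for every $n\ge3$, even with unit control coefficients.

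## I. Introduction

A tracking controller usually has to keep the error inside a prescribed envelope and the input inside the range of the actuator. These performance and input constraints (PIC) compete with each other, and the competition is hardest to assess when the plant is unknown.

Without an input constraint, little needs to be known. Funnel control [1] and prescribed performance control [2] enforce error envelopes for large classes of plants, and the approximation-free design of [3] uses neither a model nor numerical bounds on it. With an input constraint, there are two approaches. One widens the envelope while the actuator saturates [4], [5]. The other keeps both constraints and imposes a feasibility condition in terms of known bounds [6]–[9]. In [9], sufficient input levels are also compared with the least input needed by an uncertain double integrator.

Our starting point is the work of Mishra and Jagtap [8], who give a bounded approximation-free law and an explicit feasibility condition for strict-feedback systems of any order. They point out that the bounds on the drift and the coefficients appear in the condition but not in the law. However, the amplitudes and widths of the inner loops must be chosen to satisfy the condition, so the tuning still depends on those bounds.

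This leaves a basic question. Can a controller tune itself and succeed whenever the PIC are feasible with a fixed margin? Robust and adaptive backstepping designs have been compared under a quadratic cost [10], and the price of not knowing a problem parameter is an established topic in statistics [11] and optimization [12]. We know of no corresponding result for hard PIC. The contributions are as follows.

1. For a finite list of candidate bounds, we give a feasibility condition and a supervised version of the law in [8] that enforces the PIC for all of them. If the candidate coefficient intervals overlap, the condition is necessary for every causal controller, up to a polylogarithmic factor (Theorem 1).
2. For bounded additive uncertainty and time-varying coefficients, the price of unknown bounds is bounded at order two, polylogarithmic and unbounded at order three, and polynomial from order four on (Theorem 2). With known nominal coefficients and one disturbed equation with a known bound, we obtain the exact exponent (Theorem 3).
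3. For smooth time-invariant plants with drifts of linear growth, as in [8], the price is at least polynomial from order three on (Theorem 4).

The proofs use several known ideas: nested saturations [13], settling-time estimates in the spirit of [7], the elimination of falsified hypotheses [14], and the braking argument behind Landau's inequality [15].

Section II states the problem, and Section III gives the controller and the results. Section IV contains the proofs, Section V works out two examples, and Section VI concludes.

**Notations:** $\mathbb N_n=\{1,\dots,n\}$, $\nu=n(n-1)/2$ and $C_0=3\cdot1200^\nu$. The symbol $\sigma$ is a sign $\pm1$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

## II. Preliminaries and the Problem Statement

For $n\ge2$, consider
$$\dot\xi_i=f_i(t,\bar\xi_i)+g_i(t,\bar\xi_i)\xi_{i+1}+d_i(t),\qquad i\in\mathbb N_n,\tag{1}$$
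where $\bar\xi_i=(\xi_1,\dots,\xi_i)$ and $\xi_{n+1}=u$ is the input. The output $\xi_1$ should follow a reference $y_d$. Put $x_1=\xi_1-y_d$ and $x_i=\xi_i$ for $i\ge2$. Then
$$\dot x_i=g_ix_{i+1}+w_i,\qquad x_{n+1}=u,\tag{2}$$
with $w_1=f_1+d_1-\dot y_d$ and $w_i=f_i+d_i$ for $i\ge2$. Given $p\ge q>0$ and $\mu>0$, the PIC are
$$|x_1(t)|<\psi(t)=(p-q)e^{-\mu t}+q,\qquad |u(t)|\le U.\tag{3}$$
Fix a time $t_*$ after which $\psi\le2q$.

**Assumption 1.** Along the motion, $g_i$ and $w_i$ are measurable and satisfy $a_i\le g_i\le b_i$ and $|w_i|\le D_i$, where $0<a_i\le b_i$ and $D_i\ge0$.

We call $\theta=(a_i,b_i,D_i)_{i\in\mathbb N_n}$ a *class*. For $\Lambda\ge2$, let $\mathcal K_\Lambda$ be the set of classes with $1/\Lambda\le a_i\le b_i\le\Lambda$ and arbitrary $D_i$. A pair $(x,u)$ is produced by some plant of class $\theta$ exactly when, for all $i$ and $\sigma$ and almost all $t$,
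$$\sigma\dot x_i\le\phi_i^\theta(\sigma x_{i+1}),\qquad \phi_i^\theta(s)=D_i+\max(a_is,b_is).\tag{4}$$

A *controller with bound $U$* is any causal rule that selects $u(t)\in[-U,U]$ from $t$ and the past of $x$. It may be dynamic, adaptive, discontinuous or set-valued. A *run* is a pair $(x,u)$ on an interval $[0,T]$ that obeys the rule, with $x$ absolutely continuous and $u$ measurable. It is a *$\theta$-run* if it satisfies (4), and an *$S$-run* if it is a $\theta$-run for every $\theta$ in a set $S$. We require only that the closed loop have solutions.

**Assumption 2.** Every run, including a bare initial state, can be continued over any longer interval if the plant on the added interval is $\dot x_i=f_i(\bar x_i)+g_ix_{i+1}+d_i$, with constant $g_i,d_i$ and smooth $f_i$ of at most linear growth.

A controller *serves* a set $\Theta$ of classes if $|x_1|<\psi$ on every $\theta$-run with $\theta\in\Theta$ and $x(0)=0$. Let $U^*(\Theta)$ be the infimum of the bounds of such controllers, and write $U^*(\theta)$ for a single class.

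*Control Goal:* For $U>0$, find one controller that serves
$$\Theta(\Lambda,U)=\{\theta\in\mathcal K_\Lambda:U^*(\theta)\le U\},$$
and determine the *price of unknown bounds*
$$\rho_n=U^*\big(\Theta(\Lambda,U)\big)/U.\tag{5}$$

**Remark 1.** A designer who is told $\theta$ can serve any member of $\Theta(\Lambda,U)$ with any input bound above $U$. The price $\rho_n$ is the factor by which the actuator must be enlarged if the designer is told only the outer range $\Lambda$.

## III. Controller Design

### A. Philosophy behind the feasibility condition

Let $\Theta$ be finite, and let $S\subseteq\Theta$ be the nonempty set of classes that agree with the observations so far. For an amplitude $m>0$ of $x_{i+1}$, define
$$V_i^S(m)=\min_{\theta\in S}\max(b_im,D_i),\qquad A_i^S(m)=\max\{a_im:\theta\in S,\ D_i\le a_im\},\tag{6}$$
with $\max\emptyset=0$. Up to constants, $V_i^S$ is the largest speed of $x_i$ that contradicts no member of $S$. Likewise, $A_i^S$ is the braking rate that is available unless some member is contradicted.

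Both functions are nondecreasing in $m$. When $S$ shrinks, $V_i^S$ cannot decrease and $A_i^S$ cannot increase. For $\lambda\ge1$,
$$V_i^S(\lambda m)\le\lambda V_i^S(m),\qquad A_i^S(\lambda m)\ge\lambda A_i^S(m).\tag{7}$$

A *profile of height $W$* assigns positive numbers $M_1(S),\dots,M_{n+1}(S)$ to every nonempty $S\subseteq\Theta$, with $M_1=q$ and $M_{n+1}=W$, such that:

- **(F1)** $M_i(S')\ge M_i(S)$ whenever $S'\subseteq S$;
- **(F2)** $A_1^S(M_2(S))>0$;
- **(F3)** $V_i^S(M_{i+1}(S))/M_i(S)\le A_l^S(M_{l+1}(S))/M_l(S)$ for $1\le i<l\le n$.

The existence of a profile is our feasibility condition. Conditions (F2) and (F3) imply $A_l^S(M_{l+1}(S))>0$ for all $l$. Condition (F3) requires each inner loop to brake at least as fast as the outer loops move. Condition (F1) accounts for the missing knowledge: an amplitude used now must remain acceptable whichever class turns out to be the true one.

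The *spread* of a profile is $\Delta=\max_{i,S}M_i(S)/M_i(\Theta)$. We set
$$H=\min\{|\Theta|,\ 1+(n-1)\lceil\log_2\Delta\rceil\}.$$

### B. Proposed supervised approximation-free controller

Fix a profile. Let $K_i=300H$ for $2\le i<n$, and let $K_n=300$. Put $\gamma_1=1$, $\gamma_i=4K_i\gamma_{i-1}$ and $\lambda_i=\prod_{l<i}\gamma_l$. Then
$$\lambda_i\le\lambda_{n+1}=1200^\nu H^{\nu-1}=:\Gamma.$$
The design amplitudes are
$$P_i(S)=\lambda_iM_i(\Theta)\,2^{\lceil\log_2(M_i(S)/M_i(\Theta))\rceil}.\tag{8}$$
Thus $P_1=q$, $P_{n+1}=\Gamma W$ and $\lambda_iM_i\le P_i<2\lambda_iM_i$. Along any decreasing chain of sets, the vector $P(S)$ is nondecreasing and takes at most $H$ values.

Let $\eta=\min_{i\in\mathbb N_n}P_i(\Theta)/(8H)$. The supervisor permanently discards a class $\theta$ at the first time $t$ at which, for some $i$ and $\sigma$,
$$\max_{0\le s\le t}\Big[\sigma\big(x_i(t)-x_i(s)\big)-\int_s^t\phi_i^\theta(\sigma x_{i+1})\,d\tau\Big]\ge\eta.\tag{9}$$
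Let $S(t)$ be the set of remaining classes. By (4), the true class is never discarded. If the plant lies outside all classes and $S(t)$ becomes empty, the amplitudes are frozen.

With $\upsilon_0=0$, the control law is
$$z_i=x_i-\upsilon_{i-1},\qquad \upsilon_i=-3P_{i+1}(S(t))\,h\!\left(\frac{2z_i}{P_i(S(t))}\right),\qquad u=\upsilon_n.\tag{10}$$
Here $h$ is any Lipschitz function with $|h|\le1$ and $h(s)=\operatorname{sgn}s$ for $|s|\ge1$. One choice is the function of [8], $h(s)=\frac2\pi\arctan(\frac{\pi}{2c_0}\tan\frac{\pi s}{2})$ with $c_0>0$, extended by $\pm1$. The law is Lipschitz between finitely many switches, so Assumption 2 holds. No signal is differentiated and no function is approximated.

The main results are as follows.

**Theorem 1.** *Let $\Theta\subset\mathcal K_\Lambda$ be finite.*

*(i) Suppose $\Theta$ has a profile of height $W$, and apply (8)–(10). Every $\theta$-run with $\theta\in\Theta$, $|x_1(0)|\le q/2$ and $|x_i(0)|\le3P_i(\Theta)$ for $2\le i\le n$ satisfies*
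$$|x_1|<q,\qquad |x_i|\le4\Gamma M_i(\{\theta\})\quad(2\le i\le n),\qquad |u|\le3\Gamma W.$$

*(ii) Suppose that, for each $i$, the intervals $[a_i,b_i]$ of all classes in $\Theta$ have a common point. If a controller with bound $U>0$ serves $\Theta$, then $\Theta$ has a profile of height $2\cdot16^\nu U$ and spread at most $(2\Lambda)^{n^2/2}$. Moreover, for $\theta\in\Theta$, every $\theta$-run of that controller from $x(0)=0$ satisfies $|x_i(t)|\le M_i(\{\theta\})$ for $t\ge t_*$ and $2\le i\le n$.*

*Proof.* See Section IV-B.

For overlapping intervals, (8)–(10) therefore achieves $U^*(\Theta)$ up to the factor $C\min(|\Theta|,\log\Lambda)^{\nu-1}$.

**Theorem 2.** *For all $\Lambda\ge2$, $U>0$ and $\psi$ as in (3), the price (5) satisfies*
$$\rho_2\le C,\qquad c(\log\Lambda)^{3/2}\le\rho_3\le C(\log\Lambda)^2,\qquad c\Lambda^{e_n}\le\rho_n\le C\Lambda^{2n^2}\quad(n\ge4),$$
*where*
$$e_n=\frac{k(k+1)(j-k)}{2j},\qquad j=\lfloor n/2\rfloor,\quad k=\lfloor2j/3\rfloor.$$
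*In particular, $e_n\ge1/2$ and $e_n\sim n^2/54$. Two classes suffice for the lower bound when $n\ge4$.*

*Proof.* See Section IV-C.

The next result gives the exact exponent when only the coefficient bounds are unknown.

**Theorem 3.** *Let $n\ge4$, $2\le j\le n-2$, $D>0$, $R\ge C_0$ and $\Lambda\ge R^n$, and put $U_0=q(D/q)^{n/j}$. Let $\Theta$ consist of all $\theta\in\mathcal K_\Lambda$ with $a_i\le1\le b_i$ for all $i$, $D_j=D$, $D_i=0$ for $i\ne j$, and $U^*(\theta)\le RU_0$. Then*
$$cR^{r}\le\frac{U^*(\Theta)}{U_0}\le CR^{r}(\log R)^{\nu-1},\qquad r=\frac{n-1}{n-2}\Big(2-\frac1j-\frac1{n-j}\Big).$$

*Proof.* See Section IV-D.

Up to constants, $U_0$ is the input needed when all coefficients equal one. So if coefficient uncertainty costs an informed designer a factor $R$, it costs an uninformed designer about $R^r$, where $3/2\le r\le2-2/n$.

The lower bounds above use coefficients that jump in time. The last result uses only smooth time-invariant plants of the kind considered in [8].

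**Theorem 4.** *Let $n\ge3$, $q=1$, $y_d=0$ and $\xi(0)=0$. Consider*
$$\dot\xi_1=f_1(\xi_1)+\xi_2+d(t),\qquad\dot\xi_i=\xi_{i+1}\quad(1<i<n),\qquad\dot\xi_n=f_n(\xi)+u,$$
*with smooth $f_1,f_n$ and piecewise continuous $d$, $|d|\le1$. For $\kappa\ge1$, define two sets of plants:*

- *$\mathcal A_\kappa$: those with $f_n=0$ and $|f_1(\xi_1)|\le\kappa|\xi_1|$;*
- *$\mathcal B_\kappa$: those with $f_1=0$ and $|f_n(\xi)|\le\kappa^{n-1}\|\xi\|$.*

*For each set separately, some controller enforces (3) with $U\le C\kappa^{n-1}$. For $\kappa$ large enough in terms of $n$, every controller that enforces (3) on both sets has*
$$U\ge c\,\kappa^{n-1}\,\kappa^{(n-2)/(n-1)}.$$

*Proof.* See Section IV-E.

**Remark 2.** In Theorem 1(i), Assumption 1 is needed only on a neighbourhood of the stated state bounds, by a first-exit argument. Drifts of linear growth can therefore be absorbed into $D_i$, as in [8]. An initial error with $|x_1(0)|\le p-q$ is handled by tracking $y_d+x_1(0)e^{-\mu t}$, which adds $\mu|x_1(0)|$ to $D_1$.

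## IV. Stability Analysis

### A. Preliminaries for stability analysis

The first two lemmas concern a $\theta$-run of (8)–(10) with $\theta\in\Theta$. Call a time $t$ *regular* if $|x_i(\tau)|\le4P_i(S(\tau))$ for all $\tau\le t$ and $2\le i\le n$. For $S=S(t)$, abbreviate
$$P_i=P_i(S),\qquad V_i=V_i^S(P_{i+1}),\qquad A_i=A_i^S(P_{i+1}),\qquad T_i=7\sum_{l=i}^n\frac{P_l}{A_l},$$
with $T_{n+1}=0$.

**Lemma 1.** *For $i<l\le n$,*
$$\frac{V_iP_l}{A_l}\le\frac{4\gamma_i}{\gamma_l}P_i,\qquad 5V_iT_{i+1}\le\frac{70P_i}{K_{i+1}}.\tag{11}$$
*If $t$ is regular and $[s,s']\subseteq[0,t]$, then for every $i\in\mathbb N_n$,*
$$|x_i(s')-x_i(s)|\le5V_i(s'-s)+\eta.\tag{12}$$
*If in addition $\sigma x_{i+1}\le-2P_{i+1}$ on $[s,s']$, then*
$$\sigma\big(x_i(s')-x_i(s)\big)\le-A_i(s'-s)+\eta.\tag{13}$$

*Proof.* By (7) and (8),
$$\frac{V_i}{P_i}\le2\gamma_i\frac{V_i^S(M_{i+1})}{M_i},\qquad\frac{A_l}{P_l}\ge\frac{\gamma_l}{2}\,\frac{A_l^S(M_{l+1})}{M_l}.$$
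With (F3), this gives the first inequality in (11). The second follows from $\sum_{l>i}4\gamma_i/\gamma_l\le2/K_{i+1}$.

No member of $S$ has triggered (9) on $[0,t]$, and $|x_{i+1}|\le4P_{i+1}$ there. A member that attains $V_i$ has $\phi_i(\pm x_{i+1})\le D_i+4b_iP_{i+1}\le5V_i$, which gives (12). A member that attains $A_i$ has $\phi_i(\sigma x_{i+1})\le D_i-2a_iP_{i+1}\le-A_i$ on $[s,s']$, which gives (13). ∎

**Lemma 2.** *Let $t$ be regular and $i\in\mathbb N_n$. Suppose that on $[s,s']\subseteq[0,t]$ the amplitudes $P_{i+1},\dots,P_n$ equal their values at $t$, and $\upsilon_i\equiv-3\sigma P_{i+1}$. Then:*

*(a) $\sigma x_{i+1}\le-2P_{i+1}$ on $[s+T_{i+1},s']$;*

*(b) $\sigma(x_i(\tau)-x_i(s))\le5V_iT_{i+1}+2\eta$ for $\tau\in[s,s']$.*

*Proof.* Part (b) follows from (a), using (12) until time $s+T_{i+1}$ and (13) afterwards. We prove (a) by downward induction. For $i=n$ it holds because $x_{n+1}=\upsilon_n$.

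Let $i<n$, and assume the lemma for $l=i+1$. We write the argument for $\sigma=1$; the other sign is identical. On $[s,s']$, the error $z_l=x_l+3P_l$ is continuous and at most $7P_l$. Also, $\upsilon_l=-3P_{l+1}$ wherever $z_l\ge P_l/2$. Fix $\tau\in[s+T_l,s']$. We must show $z_l(\tau)\le P_l$, so we may assume $z_l(\tau)>P_l/2$.

If $z_l>P_l/2$ throughout $[s,\tau]$, then (a) for $l$ and (13) give
$$z_l(\tau)\le7P_l-A_l(T_l-T_{l+1})+\eta=\eta<P_l.$$
Otherwise, apply (b) for $l$ from the last time before $\tau$ at which $z_l=P_l/2$. By (11), or by $T_{n+1}=0$ if $l=n$,
$$z_l(\tau)\le\Big(\frac12+\frac{70}{300}+\frac14\Big)P_l<P_l.\qquad∎$$

For the next two lemmas, let $q=1$. For $i\in\mathbb N_{n+1}$ and $2\le l\le n$, put
$$G(i,l)=\frac{(\min(i,l)-1)(n+1-\max(i,l))}{n}.$$
This is the Green function of the second difference. That is, every sequence $\zeta_1,\dots,\zeta_{n+1}$ satisfies
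$$\zeta_i=\frac{(n+1-i)\zeta_1+(i-1)\zeta_{n+1}}{n}-\sum_{l=2}^nG(i,l)(\zeta_{l+1}-2\zeta_l+\zeta_{l-1}).\tag{14}$$
Also, $\sum_lG(i,l)=(i-1)(n+1-i)/2$. For a class $\theta$, define
$$c_l(\theta)=\log\frac{b_{l-1}}{a_l},\qquad J_i(\theta)=\sum_{l=2}^nG(i,l)c_l(\theta),\qquad m_i(\theta,W)=W^{(i-1)/n}e^{-J_i(\theta)},$$
$$W(\theta)=\max_{j\in\mathbb N_n}\big(D_je^{J_{j+1}(\theta)}/a_j\big)^{n/j}.\tag{15}$$

**Lemma 3.** *Every profile of height $W$ satisfies $M_i(S)\le m_i(\theta,W)$ for $\theta\in S$. The set $\{\theta\}$ has a profile of height $W>0$ if and only if $W\ge W(\theta)$, and then $m(\theta,W)$ is one. Consequently,*
$$\frac{W(\theta)}{2\cdot16^\nu}\le U^*(\theta)\le C_0W(\theta).\tag{16}$$

*Proof.* See Appendix A.

**Lemma 4.** *Let $\theta$ and $\theta'$ both have all $a_i=1$ and $D_j=D>0$. Let $j+1=\omega i_1+(1-\omega)i_2$, with $\omega\in[0,1]$ and $i_1,i_2\in\mathbb N_{n+1}$. If $\{\theta,\theta'\}$ has a profile of height $W$, then*
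$$\frac jn\log W\ge\log D+\omega J_{i_1}(\theta)+(1-\omega)J_{i_2}(\theta').$$

*Proof.* See Appendix B.

Lemmas 3 and 4 are not used in the proof of Theorem 1.

### B. Proof for Theorem 1

**Part (i).** Let $t$ be regular. Put $\ell_1=P_1/2$ and $\ell_i=3.5P_i$ for $i\ge2$, evaluated at $S(t)$. We claim that
$$|x_i(t)|\le\ell_i+0.49P_i,\qquad i\in\mathbb N_n.\tag{17}$$

Suppose $\sigma x_i(t)>\ell_i$. By the initial condition, there is a last time $s<t$ with $\sigma x_i(s)=\ell_i$. The amplitudes are nondecreasing in time, and $|\upsilon_{i-1}(\tau)|\le3P_i(S(\tau))$, with $\upsilon_0=0$. Hence $\sigma z_i(\tau)\ge P_i(S(\tau))/2$ on $[s,t]$, and there $\upsilon_i(\tau)=-3\sigma P_{i+1}(S(\tau))$.

Split $[s,t]$ into the at most $H$ pieces on which $(P_{i+1},\dots,P_n)$ is constant. Apply Lemma 2(b) with a terminal time in a piece, and let that time tend to the right end of the piece. On each piece, $\sigma x_i$ then grows by at most $5V_iT_{i+1}+2\eta$, evaluated at the last value of $S(\cdot)$ in that piece.

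The terms $2\eta$ sum to at most $P_i/4$. The terms $5V_iT_{i+1}$ sum to at most $70P_i/300$, as the following cases show.

- If $i=n$, they vanish.
- If $i\le n-2$, each is at most $70P_i/(300H)$ by (11).
- If $i=n-1$, each equals $35(V_{n-1}/A_n)P_n$. The ratio $V_{n-1}/A_n$ is nondecreasing in time, because $S$ shrinks, $P_n$ grows and $P_{n+1}$ is fixed. Moreover, $P_n$ at least doubles from one piece to the next. The sum is thus at most $70V_{n-1}P_n/A_n$ evaluated at $S(t)$, which is at most $70P_{n-1}/300$ by (11).

Since $1/4+70/300<0.49$, (17) follows.

Time $0$ is regular. By (17), continuity of $x$ and monotonicity of the amplitudes, each regular time has a right neighbourhood of regular times. An increasing limit of regular times is also regular. So all times are regular. The stated bounds follow from (17), (10) and $\theta\in S(t)$.

**Part (ii).** Let $\hat g_i$ be a common point of the intervals $[a_i,b_i]$. For nonempty $S\subseteq\Theta$ and $2\le i\le n$, let $X_i(S)$ be the supremum of $|x_i(t)|$ over all $t\ge t_*$ and all $S$-runs from $x(0)=0$.

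*Step 1: definition of the amplitudes.* An $S$-run continued from time $t\ge t_*$ with $g=\hat g$ and $w=0$ remains an $S$-run. On $[t,t+1]$ we then have $|x_1|\le2q$ and $|x_1^{(n)}|\le\Lambda^nU$. The Taylor polynomial of $x_1$ of degree $n-1$ is therefore uniformly bounded on that interval, and so are its coefficients. Hence $X_i(S)<\infty$. Put
$$\delta_i=q^{(n+1-i)/n}(2U)^{(i-1)/n}\Lambda^{-(i-1)(n+1-i)},$$
so that $\delta_{i-1}\delta_{i+1}=\Lambda^2\delta_i^2$. Define
$$M_1=q,\qquad M_i(S)=\max(2X_i(S),\delta_i)\quad(2\le i\le n),\qquad M_{n+1}=2U.$$
These numbers satisfy (F1), since an $S$-run is an $S'$-run for $S'\subseteq S$. In Steps 2–4, fix $S$ and write $A_i=A_i^S(M_{i+1})$ and $V_i=V_i^S(M_{i+1})$. Note that $A_i\le\hat g_iM_{i+1}\le V_i$.

*Step 2: continuations that contradict no class in $S$.* Call constants $(g_i,w_i)$ compatible if
$$g_is+w_i\in[a_i,b_i]s+[-D_i,D_i]\qquad\text{for all }\theta\in S,\ |s|\le M_{i+1}.$$
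Continue an $S$-run from a time $t_0\ge t_*$ with compatible constants in every equation. It remains an $S$-run while $|x_l|\le M_l$ for $2\le l\le n+1$. While it is an $S$-run, these states satisfy $|x_l|\le M_l/2$. By continuity, it is an $S$-run for all time.

Every pair $(g,0)$ with $A_i\le gM_{i+1}\le V_i$ is compatible. Indeed, fix $\theta\in S$.

- If $g<a_i$, the definition of $A_i$ forces $D_i>a_iM_{i+1}$, so $|(a_i-g)s|\le D_i$.
- If $g>b_i$, the definition of $V_i$ forces $gM_{i+1}\le D_i$, so $|(g-b_i)s|\le D_i$.

In Steps 3 and 4, equations that are not mentioned use $(\hat g_l,0)$.

*Step 3: $A_i>0$ for all $i$.* Otherwise $w=\min_{\theta\in S}(D_i-a_iM_{i+1})$ is positive, and $(0,w)$ is compatible in equation $i$. It produces an $S$-run with $x_i\to\infty$, which is impossible.

*Step 4: the braking inequality.* We show that
$$V_{i-1}M_i\le16A_iM_{i-1},\qquad2\le i\le n.\tag{18}$$
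Step 3 gives $V_{i-1}\le\Lambda M_i$ and $A_i\ge M_{i+1}/\Lambda$. If $M_i=\delta_i$, then
$$V_{i-1}M_i\le\Lambda\delta_i^2=\delta_{i-1}\delta_{i+1}/\Lambda\le A_iM_{i-1}.$$

Otherwise $M_i=2X_i>0$. Take an $S$-run and $t_0\ge t_*$ with $y=\sigma x_i(t_0)>0$. Continue with the compatible values $g_{i-1}=V_{i-1}/M_i$, $g_i=A_i/M_{i+1}$ and $w=0$. Then $|\dot x_i|\le A_i/2$, so during the next $2y/A_i$ time units $\sigma x_{i-1}$ grows by at least $g_{i-1}y^2/A_i$. This growth is at most $4M_{i-1}$, because $|x_{i-1}|\le2M_{i-1}$. Letting $y\to M_i/2$ gives (18).

*Step 5: spread and rescaling.* From (18), $M_i^2\le16\Lambda^2M_{i-1}M_{i+1}$. Applying (14) to $\log M_i$ gives
$$\delta_i\le M_i(S)\le(4\Lambda^2)^{(i-1)(n+1-i)}\delta_i.$$
The spread is thus at most $(2\Lambda)^{n^2/2}$.

Now multiply $M_i$ by $16^{(i-1)(i-2)/2}$. This preserves (F1), (F2), the spread and the bound on the runs, and the height becomes $2\cdot16^\nu U$. By (7) and (18), condition (F3) holds for $l=i+1$. It then holds for all $l>i$, because $A_l^S(m)\le\hat g_lm\le V_l^S(m)$ for every $m$. ∎

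### C. Proof for Theorem 2

For $\omega>0$, replace $t$ by $\omega t$ and $x_i$ by $x_i/(q\omega^{i-1})$. This preserves the coefficients and the form of $\psi$, and divides all input bounds by $q\omega^n$. We may therefore assume $q=1$ and $U=C_0$. By (16), the set $\Theta(\Lambda,U)$ contains every $\theta\in\mathcal K_\Lambda$ with $W(\theta)\le1$, and each of its members has $W(\theta)\le C$.

*Step 1: a finite cover.* Suppose each $a_i$ is decreased, and each $b_i$ is increased, by a factor of at most $\beta\ge1$. By (15), $W(\theta)$ then grows by a factor of at most
$$\max_j\beta^{\,n/j+n(n-j)}=\beta^{n^2}.\tag{19}$$
For each member of $\Theta(\Lambda,U)$, round $a_i$ down and $b_i$ up to powers of two. The rounded class has $W(\theta)\le W_0$, where $W_0$ depends only on $n$. Then increase each $D_j$ to $a_jm_{j+1}(\theta,W_0)$. The resulting classes form a finite set $\Theta'\subset\mathcal K_{2\Lambda}$, and each has the profile $m(\theta,W_0)$. A controller that serves $\Theta'$ serves $\Theta(\Lambda,U)$.

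If we instead replace every coefficient interval by $[1/\Lambda,\Lambda]$, the same construction gives a single covering class with $W(\theta)\le C\Lambda^{2n^2}$. By (16), this proves the upper bound for $n\ge4$.

*Step 2: upper bounds for $n\le3$.* For nonempty $S\subseteq\Theta'$, put
$$M_i(S)=\min_{\theta\in S}m_i(\theta,W_0).\tag{20}$$
Condition (F1) is clear, and a class attaining $M_2(S)$ gives (F2).

Let $i<l\le n$. Since $n\le3$, either $i=1$ or $l=n$. So at least one of $M_i$ and $M_{l+1}$ is common to all classes, and a single $\theta\in S$ attains both. For that class,
$$V_i^S(M_{i+1})M_l\le V_i^{\{\theta\}}(m_{i+1})m_l\le A_l^{\{\theta\}}(m_{l+1})m_i\le A_l^S(M_{l+1})M_i,$$
which is (F3). The spread is at most $(2\Lambda)^4$, so $H\le C\log\Lambda$. Theorem 1(i) gives $\rho_n\le CH^{\nu-1}$. The exponent $\nu-1$ is $0$ for $n=2$ and $2$ for $n=3$.

*Step 3: lower bound for $n=3$.* Let $L=\lfloor\log_8\Lambda\rfloor$. For $0\le k\le L$, let $\theta_k$ have $b_2=8^k$ and $D_1=2^{-k}$. All its other coefficient bounds are $1$, and $D_2=D_3=0$. By (15), $W(\theta_k)=1$.

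Suppose a controller with bound $U'$ serves these classes, and put $B=(2\cdot16^3U')^{2/3}$. By Theorem 1(ii) and Lemma 3, every $\theta_k$-run from the origin satisfies
$$|x_3(t)|\le B\,4^{-k},\qquad t\ge t_*.\tag{21}$$

Take unit coefficients, and take $w=0$ until $t_*$. Assume $x_2(t_*)\ge0$; otherwise reverse the signs below. For $k=L,L-1,\dots,0$ in turn, apply $w_1=2^{-k}$ for a time $2^{k-1}/B$. Up to the end of stage $k$, this is a $\theta_k$-run.

If $x_2\ge-2^{-k-1}$ at the start of stage $k$, then (21) shows that $s$ time units later
$$\dot x_1=x_2+2^{-k}\ge2^{-k-1}-B4^{-k}s.$$
Hence $x_1$ grows by at least $1/(8B)$ during the stage. The stage ends with $x_2\ge-2^{-k}$, which is the hypothesis for the next stage. Since $|x_1|<2$ throughout, $(L+1)/(8B)\le4$. Therefore $U'\ge c(\log\Lambda)^{3/2}$.

*Step 4: lower bound for $n\ge4$.* Take $j$ and $k$ as in the theorem, so that $1\le k<j$. Let $\theta$ have $b_i=\Lambda$ for $i\le k$, and let $\theta'$ have $b_i=\Lambda$ for $n-k\le i\le n-1$. All other coefficient bounds are $1$. Both classes have $D_j=D$ and no other disturbance. With $\alpha=k(k+1)\log\Lambda/(2n)$,
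$$J_{j+1}(\theta)=(n-j)\alpha,\qquad J_{j+1}(\theta')=j\alpha,\qquad J_{k+1}(\theta)=J_{n+1-k}(\theta')=(n-k)\alpha.$$
Choose $\log D=-(n-j)\alpha$, so that $W(\theta')\le W(\theta)=1$.

Apply Lemma 4 with $i_1=k+1$ and $i_2=n+1-k$. Every profile of the pair satisfies $(j/n)\log W\ge(j-k)\alpha$, that is, $W\ge\Lambda^{e_n}$. Theorem 1(ii) completes the proof. ∎

### D. Proof for Theorem 3

Rescale so that $q=D=U_0=1$, and put $s=j+1$. Define $F$ on $\mathbb N_{n+1}$ by
$$F(1)=F(n+1)=0,\qquad F(2)=\frac{n-1}{n-j},\qquad F(n)=\frac{n-1}{j},$$
with $F$ affine on $\{2,\dots,n\}$. Then $F(s)=r$.

*Lower bound.* Let $Q_0=(j/n)\log(R/C_0)$. Let $\theta$ have $b_1=(R/C_0)^{j/(n-j)}$, and let $\theta'$ have $b_{n-1}=R/C_0$. All other coefficient bounds are $1$. Then $J_s(\theta)=J_s(\theta')=Q_0$, so both classes belong to $\Theta$ by (16). Moreover, $J_2(\theta)=F(2)Q_0$ and $J_n(\theta')=F(n)Q_0$. Lemma 4 with $i_1=2$ and $i_2=n$ gives $(j/n)\log W\ge rQ_0$ for every profile of the pair. Theorem 1(ii) yields $U^*(\Theta)\ge cR^r$.

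*Upper bound.* We need two properties of $F$. First, $F$ is concave on $\mathbb N_{n+1}$. Indeed, $F(n)\le(n-1)F(2)$ gives $F(3)\le2F(2)$, and similarly $F(n-1)\le2F(n)$. Second,
$$G(i,l)\le F(i)G(s,l).\tag{22}$$
This is trivial for $i=1$ and $i=n+1$. For the other indices, $G(\cdot,l)$ is concave and vanishes at both ends, so
$$\frac{G(i,l)}{G(s,l)}\le\max\Big(\frac{i-1}{j},\frac{n+1-i}{n-j}\Big).$$
The right side is convex in $i$ and equals $F(i)$ at $i=2$ and $i=n$. This proves (22). Taking $i=s$ also shows $r\ge1$.

Round the coefficient bounds outward to powers of two. By (16) and (19), this gives a finite cover $\Theta'$ whose members have $W(\theta)\le R'=CR$. Put
$$E(\theta)=J_s(\theta)-\log a_j,\qquad Q=\frac jn\log R',\qquad W=(R')^r.$$
For nonempty $S\subseteq\Theta'$, let $\theta_S$ be the class obtained by intersecting the coefficient intervals of the members of $S$. These intervals all contain $1$, so $0\le E(\theta_S)\le Q$. Define
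$$\log M_i(S)=\frac{i-1}{n}\log W-J_i(\theta_S)-F(i)\big(Q-E(\theta_S)\big).\tag{23}$$

When $S$ shrinks, each $c_l(\theta_S)$ and $-\log a_j(\theta_S)$ can only increase. Their coefficients in (23) are $F(i)G(s,l)-G(i,l)\ge0$ and $F(i)\ge0$, respectively. Thus (F1) holds.

At $i=s$, (23) reads
$$\log M_s(S)=-\log a_j(\theta_S)+(r-1)E(\theta_S).$$
Hence $a_j(\theta_S)M_{j+1}(S)\ge1=D$. It follows that, for all $i$,
$$A_i^S(M_{i+1})=a_i(\theta_S)M_{i+1}\le b_i(\theta_S)M_{i+1}=V_i^S(M_{i+1}).$$
This gives (F2). By concavity of $F$, the second difference of $\log M$ at $l$ is at least $c_l(\theta_S)$. That is (F3) for adjacent indices, and the last display extends it to all pairs.

Finally, by (22), $\log M_i(S)-\frac{i-1}{n}\log W$ lies in $[-F(i)Q,0]$. Hence $H\le C\log R$, and Theorem 1(i) gives the upper bound. ∎

### E. Proof for Theorem 4

For the separate designs, use Theorem 1(i) with one class, unit coefficients and Remark 2.

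- For $\mathcal A_\kappa$, use the narrower width $q=1/\kappa$, inside which $|f_1+d|\le2$. With $D_1=3$ and no other disturbance, $M_i=q(3\kappa)^{i-1}$ is a profile of height $3^n\kappa^{n-1}$.
- For $\mathcal B_\kappa$, take $D_1=1$, $D_n=W\ge1$ and $M_1=\dots=M_n=1$. The resulting state bound does not depend on $W$. So $W=C\kappa^{n-1}$ dominates $|f_n|$ on a neighbourhood of that bound.

Now let one controller with bound $U$ enforce (3) on both sets. Put $\varrho=\max(1,U/\kappa^{n-1})$, and enlarge $U$ to $\varrho\kappa^{n-1}$. Call a run *nominal* if it starts at zero and is generated by $f_1=f_n=0$ and a piecewise constant $d$ with $|d|\le1/2$.

**Lemma 5.** *Every nominal run satisfies $|\xi_n|<Y=8\varrho$ and $|\xi_1|<X=C\varrho/\kappa$.*

*Proof.* See Appendix C.

A nominal run with $d\equiv1/2$ satisfies $\xi_1(t)\ge t/2-Yt^{n-1}$. At $t=4X$, Lemma 5 gives $X>2X-Y(4X)^{n-1}$. Thus $4^{n-1}YX^{n-2}>1$, that is, $\varrho^{n-1}\ge c\kappa^{n-2}$. For large $\kappa$ this forces $\varrho>1$. So $U$ was not enlarged, and the stated bound follows. ∎

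## V. Examples and Discussion

Both examples are analytical. The constants in the theorems have not been optimized and are too large for sizing an actuator.

*Example 1.* For $n=2$ and general $q$, (15) becomes
$$W(\theta)=\max\Big\{\frac{b_1D_1^2}{a_1^2a_2q},\ \frac{D_2}{a_2}\Big\}.$$
Take any finite list of classes with $W(\theta)\le W$. With the profile (20), the law (10) is
$$\upsilon_1=-3P_2\,h(2x_1/q),\qquad u=-3600\,W\,h\big(2(x_2-\upsilon_1)/P_2\big).$$
The supervisor changes only $P_2$, and only by doubling it one or more times. The input bound depends neither on the length of the list nor on the range of the bounds in it.

*Example 2.* Let $n=4$ and $q=D_2=1$, with no other disturbance. Class $\theta$ has $b_1=\Lambda$, class $\theta'$ has $b_3=\Lambda$, and all other coefficient bounds are $1$. The table gives the exponents $\log_\Lambda M_i$. The last column is the least input exponent for each design problem.

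| Information | $M_2$ | $M_3$ | $M_4$ | Input |
|---|---|---|---|---|
| $\theta$ known in advance | $-1/2$ | $0$ | $1/2$ | $1$ |
| $\theta'$ known in advance | $0$ | $0$ | $0$ | $1$ |
| Supervised, both still possible | $-3/8$ | $0$ | $3/8$ | $3/2$ |
| Supervised, only $\theta$ left | $-3/8$ | $1/4$ | $7/8$ | $3/2$ |
| Supervised, only $\theta'$ left | $1/8$ | $1/4$ | $3/8$ | $3/2$ |
| One class with $b_1=b_3=\Lambda$ | $-1/2$ | $0$ | $1/2$ | $2$ |

Class $\theta$ needs a small $x_2$, which takes a large $x_4$. Class $\theta'$ needs a small $x_4$, so it must tolerate a larger $x_2$. While all coefficients equal one, no measurement distinguishes the two classes, and the controller must compromise. Supervision lowers the input from order $\Lambda^2$ to order $\Lambda^{3/2}$, and no causal controller does better.

The example also explains the threshold in Theorem 2. Up to order three, the most cautious amplitude for each state can be used simultaneously, as in (20). From order four on, caution in one state requires a larger amplitude in another.

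## VI. Conclusion

Under hard PIC, a controller can dispense with a model but in general not with the uncertainty bounds. For bounded additive uncertainty and time-varying coefficients, those bounds are worth a constant factor of input at order two, a polylogarithmic factor at order three, and a polynomial factor at higher orders. For finite lists of bounds with overlapping coefficient intervals, a supervised approximation-free law is optimal up to a polylogarithmic factor. With drifts of linear growth, a polynomial loss already occurs at order three.

Three questions remain open: the exact power of $\log\Lambda$ at order three, the exact exponent in Theorem 2 for $n\ge4$, and the price at order two for drifts of linear growth.

## Appendix

### A. Proof of Lemma 3

For $S=\{\theta\}$, condition (F3) with adjacent indices gives $b_{l-1}M_l^2\le a_lM_{l-1}M_{l+1}$. The second difference of $\log M$ at $l$ is therefore at least $c_l(\theta)$. By (14), $M_i(\{\theta\})\le m_i(\theta,W)$, and (F1) extends this to every $S$ containing $\theta$.

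If $\{\theta\}$ has a profile, positivity of $A_j^{\{\theta\}}(M_{j+1})$ gives $D_j\le a_jm_{j+1}(\theta,W)$ for all $j$. This is equivalent to $W\ge W(\theta)$. Conversely, under these inequalities,
$$A_i^{\{\theta\}}(m_{i+1})=a_im_{i+1}\le b_im_{i+1}=V_i^{\{\theta\}}(m_{i+1}).$$
Then (F2) holds, and (F3) holds with equality for adjacent indices. It follows for all pairs from the last display. Finally, (16) is Theorem 1 with $H=1$. ∎

### B. Proof of Lemma 4

Let $S=\{\theta,\theta'\}$. Since $A_i^S(m)\le m\le V_i^S(m)$, condition (F3) makes $\log M_i(S)$ convex in $i$. Positivity of $A_j^S(M_{j+1})$ gives $M_{j+1}(S)\ge D$. By Lemma 3,
$$\log D\le\omega\log m_{i_1}(\theta,W)+(1-\omega)\log m_{i_2}(\theta',W),$$
which is the claim. ∎

### C. Proof of Lemma 5

For each bound, suppose a nominal run first reaches it at time $t_0$. We treat the positive sign; the negative one is symmetric. We construct an admissible smooth drift that vanishes along the run up to $t_0$, so that the run is also a run of the new plant. We then show that its continuation has unbounded output, a contradiction.

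*The bound on $\xi_n$.* Let $\xi_n(t_0)=Y$, and let $\mathcal C=\xi([0,t_0])$. The point $\xi(t_0)$ is not visited earlier, and $\xi_{n-1}$ is increasing just before $t_0$. Hence there is a closed ball $\mathcal O$ about $\xi(t_0)$, of radius at most $Y/2$, such that $\xi_{n-1}\le\xi_{n-1}(t_0)$ on $\mathcal C\cap\mathcal O$.

Choose $\tau>0$ so that every continuation by a plant in $\mathcal B_\kappa$ stays in $\mathcal O$ until $t_0+\tau$. This is possible because the speeds are uniformly bounded on $\mathcal O$. The closed set
$$\Omega=\{\xi\in\mathcal O:\xi_{n-1}\ge\xi_{n-1}(t_0)+Y\tau/4\}\cup\{\xi:\xi_n\ge Y+U\tau/2\}$$
is disjoint from $\mathcal C$. Take a smooth function $\chi$ with values in $[0,1]$ that is $0$ on $\mathcal C$ and $1$ on $\Omega$. Let $f_n=\kappa^{n-1}\xi_n\chi(\xi)$, and continue with $d=0$. Note that $\kappa^{n-1}Y=8U$.

In $\mathcal O$ we have $\dot\xi_{n-1}\ge Y/2$ and $\dot\xi_n\ge-U$. So the state lies in $\Omega$ during $[t_0+\tau/2,t_0+\tau]$, and there $\dot\xi_n\ge3U$. Thus $\xi_n(t_0+\tau)\ge Y+U\tau$. From then on $\dot\xi_n\ge7U$, and $\xi_1\to\infty$.

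*The bound on $\xi_1$.* Let $N\ge2$ be a constant chosen below. Put $T=N/\kappa$ and $X=UT^n=N^n\varrho/\kappa$, so that $X\ge T$. Let $\xi_1(t_0)=X$, and extend the state, input and disturbance by zero to negative times.

For $-T\le s\le0$, the polynomial $\sum_{l=0}^{n-1}\xi_{l+1}(t_0)s^l/l!$ differs from $\xi_1(t_0+s)$ by at most $T/2+UT^n$. It is therefore bounded by $3X$. Equivalence of norms on polynomials gives
$$|\xi_{l+1}(t_0)|\le C_1XT^{-l},$$
where $C_1\ge1$ depends only on $n$. Choose $N=4C_1$. Since $U=XT^{-n}$, every continuation by a plant in $\mathcal A_\kappa$ satisfies
$$|\xi_2(t_0+s)|\le\frac{C_1X}{T}e^{s/T}\le\frac{\kappa X}{4}e^{\kappa s/2},\qquad s\ge0.\tag{24}$$

Because $t_0$ is a first hitting time and $|d|\le1/2$, we have $\xi_2(t_0)\ge-1/2$. Choose $0<\tau\le1/\kappa$ so that $\xi_2\ge-3/4$ until $t_1=t_0+\tau$ for every input bounded by $U$. Let $f_1=\kappa\xi_1\chi(\xi_1)$, where $\chi$ is smooth with values in $[0,1]$, equals $0$ for $\xi_1\le X$, and equals $1$ for $\xi_1\ge X+\tau/8$. Continue with $d=1$. Then $\xi_1(t_1)\ge X+\tau/4$.

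By (24), for $t\ge t_1$ and as long as $\xi_1\ge X+\tau/8$,
$$\dot\xi_1\ge\kappa\xi_1-\frac{\kappa X}{2}e^{\kappa(t-t_1)/2}.$$
Comparison gives $\xi_1(t)\ge\xi_1(t_1)e^{\kappa(t-t_1)/2}$ for all $t\ge t_1$, so the output is unbounded. ∎

## References

[1] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

[3] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, 2014.

[4] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

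[5] J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[6] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Nonlinear SISO systems," *IEEE Trans. Autom. Control*, vol. 55, no. 9, 2010.

[7] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, no. 12, 2013.

[8] P. K. Mishra and P. Jagtap, "Approximation-free control for unknown systems with performance and input constraints," arXiv:2304.11198, 2023.

[9] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[10] M. French, "An analytical comparison between the nonsingular quadratic performance of robust and adaptive backstepping designs," *IEEE Trans. Autom. Control*, vol. 47, no. 4, 2002.

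[11] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1991.

[12] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," in *Proc. Conf. Learning Theory*, 2024.

[13] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, no. 3, 1992.

[14] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[15] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proc. London Math. Soc.* (2), vol. 13, 1914.
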